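# Sharp Evaluation Counts for Value-Policy Iterations on Generic Smooth MDPs

Claude

*Autonomous unpublished manuscript*

Raman and Joshi [14] prove that Value-Policy Iterations (VPI) converge superlinearly. They conjecture that the Bellman residual is strongly semismooth, which would give a quadratic rate, and they propose smoothness of the data as the route to a proof. We determine how far the rate can be improved for generic smooth data on compact semialgebraic control sets. We treat discounted problems, and stochastic shortest path problems in which every policy is proper. For $N$ states, put

$$L=2\lceil N/2\rceil,\qquad q=\frac{L}{L-1}.$$

For each $N\ge3$ we construct an open set of models whose residual is not semismooth of any order above $q$. For suitable state costs and starting points, each of these models needs

$$\log_q\frac{\log(1/\varepsilon)}{M+1}-O(1)$$

policy evaluations to reach accuracy $\varepsilon$, however $M$ extra value iterations are scheduled. We then show that this count is attained up to an additive constant after almost every polynomial perturbation of the costs. The constant is uniform over bounded state costs and all starting points, although the constants in the local convergence estimates need not be. The upper bound extends to smooth compact $d$-parameter families with any number of states, with $d+1$ in place of $N$.

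## 1 Smooth MDPs

### 1.1 Notation

We keep the notation of [14]: states $1,\dots,n$, control sets $U(i)$, costs $g(i,u)$, transition probabilities $p_{ij}(u)$, and $P_\mu,T_\mu,J_\mu,J^*$. In the discounted problem, $\alpha\in(0,1)$ and $N=n$. In the stochastic shortest path (SSP) problem, $\alpha=1$ and $N=n+1$. There the termination state is labelled $N$, and vectors are extended by $x_N=0$. In both cases we write

$$\hat x=(x_1-x_N,\dots,x_{N-1}-x_N).$$

We use $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm of a control.

Our standing assumptions are:

1. Each $U(i)$ is a nonempty compact semialgebraic subset of $\mathbb R^\nu$.
2. The functions $g(i,\cdot)$ and $p_{ij}(\cdot)$ are defined and $C^\infty$ on $\mathbb R^\nu$.
3. In the SSP problem, every stationary policy is proper.

By compactness there is $H>1$ with $\|(I-\alpha P_\mu)^{-1}\|\le H$ for all $\mu$. Define

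$$f_i(u,\theta)=g(i,u)+\alpha\sum_{j=1}^np_{ij}(u)\theta_j,\qquad T\theta(i)=\min_{u\in U(i)}f_i(u,\theta),\qquad r(\theta)=\theta-T\theta .$$

The vector $J^*$ is the unique zero of $r$, and an optimal policy exists [1]. The *gap* of a control is

$$\Delta_i(u;\theta)=f_i(u,\theta)-T\theta(i)\ge0 .$$

It depends on $\theta$ only through $\hat\theta$. A control is *greedy* at $\theta$ if its gap is zero. We write $\Delta(\mu;\theta)$ for the vector of gaps of a policy $\mu$. *Adding state costs* $c\in\mathbb R^n$ means replacing $g(i,u)$ by $g(i,u)+c_i$. This leaves the gaps unchanged.

**Definition 1.1** (Order of Semismoothness)**.** The residual is *semismooth of order $q$* at $\theta$ if

$$\sup_{V\in\partial r(\theta+\xi)}\|r(\theta+\xi)-r(\theta)-V\xi\|=O(\|\xi\|^q)\qquad(\xi\to0),$$

where $\partial r$ is Clarke's generalized Jacobian.

The components of $r$ are convex and Lipschitz, so order 2 is strong semismoothness. Conjecture 3.23 of [14] asserts order 2 at every point.

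> **Remark 1.2.** In [14] it is also assumed that no greedy policy is *spurious*, that is, greedy only on a set with empty interior. We do not impose this, since we want to allow greedy controls that vary continuously. Example 3.9 shows that the conjecture fails under that assumption as well.

### 1.2 Algorithm

Choose $J_0$ and a *schedule* of integers $m_k\ge1$, possibly adaptively. Step $k$ of VPI is as follows:

1. **Value Iteration:** Compute $\tilde J_k=T^{m_k-1}J_k$ and a policy $\mu^{k+1}$ that is greedy at $\tilde J_k$.
2. **Policy Evaluation:** Set $J_{k+1}=J_{\mu^{k+1}}$.

We call the $m_k-1$ applications of $T$ *extra* value iterations, and we put $e_k=\|J_k-J^*\|$. Policy iteration is the schedule $m_k=1$. The *threshold rule* of [14] fixes $\rho\in(0,1)$ and takes the least $m_k$ with $\|r(\tilde J_k)\|<\rho\epsilon_k$. Here $\epsilon_0=\|r(J_0)\|$ and $\epsilon_{k+1}=\|r(\tilde J_k)\|$. We omit the stopping test.

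### 1.3 Convergence Bounds

The gap controls both the semismoothness of $r$ and the error of VPI.

**Lemma 1.3** (Gap Lemma)**.** There is $\Gamma>0$ such that the following hold whenever $\mu$ is greedy at $\theta+\xi$.

(a) $r(\theta+\xi)-r(\theta)-(I-\alpha P_\mu)\xi=-\Delta(\mu;\theta)$.

(b) For $v=\mu(i)$ and every $u\in U(i)$,
$$\Delta_i(v;\theta)-\Delta_i(u;\theta)\le\alpha\sum_{j<N}\big(p_{ij}(u)-p_{ij}(v)\big)\hat\xi_j\le\Gamma|u-v|\,\|\hat\xi\| .$$

Moreover, every policy $\mu$ satisfies

(c) $J_\mu-J^*=\sum_{j\ge0}(\alpha P_\mu)^j\Delta(\mu;J^*)$, and hence $\|\Delta(\mu;J^*)\|\le\|J_\mu-J^*\|\le H\|\Delta(\mu;J^*)\|$.

*Proof.* For (a), substitute $T(\theta+\xi)=T_\mu\theta+\alpha P_\mu\xi$. For (b), rearrange $f_i(v,\theta+\xi)\le f_i(u,\theta+\xi)$ and use that $p_{ij}$ is Lipschitz on $U(i)$. For (c), note that $J_\mu-J^*=\Delta(\mu;J^*)+\alpha P_\mu(J_\mu-J^*)$. □

If $r$ is differentiable at $\theta$ and $\mu$ is greedy there, then $r'(\theta)=I-\alpha P_\mu$, because this affine piece touches $r$ from below. By compactness, $\partial r(\theta)$ is always the convex hull of a nonempty set of matrices $I-\alpha P_\mu$ with $\mu$ greedy at $\theta$. So the supremum in Definition 1.1 lies between the smallest and the largest value of $\|\Delta(\mu;\theta)\|$ over policies greedy at $\theta+\xi$.

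**Lemma 1.4** (Linear Decay)**.** For $k\ge1$ and $j\ge0$, we have $e_{k+1}\le\|\tilde J_k-J^*\|\le e_k$ and

$$e_{k+j}\le H(1-1/H)^{m_k+\dots+m_{k+j-1}}e_k .$$

*Proof.* Since $TJ_k\le J_k$, we have $T_{\mu^{k+1}}\tilde J_k=T\tilde J_k\le\tilde J_k$. As in [14, Lemma 1.6], iterating $T_{\mu^{k+1}}$ gives $J^*\le J_{k+1}\le T^{m_k}J_k\le\tilde J_k\le J_k$. For an optimal policy $\mu^*$ we have $T^mJ_k-J^*\le(\alpha P_{\mu^*})^m(J_k-J^*)$. Finally, $w=(I-\alpha P_{\mu^*})^{-1}\mathbf 1$ satisfies $\mathbf 1\le w\le H\mathbf 1$ and $\alpha P_{\mu^*}w\le(1-1/H)w$. □

> **Remark 1.5** (Earlier Work)**.** Puterman and Brumelle [13] identified policy iteration with Newton's method and obtained rates under regularity of the greedy transition matrix. Santos and Rust [16] obtained rates under concavity and regularity assumptions. Superlinear convergence for compact control sets appears in [3], and strong semismoothness for finite control sets in [9]. The global counts for finite control sets in [15, 17, 18] grow with the number of controls.
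>
> Locally Lipschitz subanalytic maps are semismooth of some order above one [4], but that order depends on the map. The general growth exponent of a polynomial at an isolated minimum is exponential in the number of variables [11]. The closest generic results that we know of concern static problems. They are quadratic growth under almost every linear perturbation [8], the classification of one-parameter programs [12], and the classification of maximum functions with few parameters [5]. Our upper bound allows any number of parameters and uses no classification.

## 2 A Stable Lower Bound

### 2.1 Construction

In this section $N\ge3$ and $L=2\lceil N/2\rceil$, so $q=L/(L-1)<2$ and $L-2\le N-1$. Fix either problem, the value of $\alpha$, and any control sets with $U(1)$ infinite. We measure the distance between models in the $C^{L+1}$ norm of $g$ and $p$ on a ball containing the control sets.

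Choose $u_i\in U(i)$ near which $U(i)$ is a smooth manifold, of positive dimension when $i=1$. Let $(z,y)$, with $z$ scalar, be orthonormal coordinates on the tangent space at $u_1$, centered at $u_1$ and viewed as affine functions on $\mathbb R^\nu$. They form a chart on a small neighborhood $X$ of $u_1$ in $U(1)$, with image $\{|z|\le\sigma,\ |y|\le\sigma\}$. If the dimension is one, there is no $y$.

Put $\eta_0=1/(12N^2)$, and choose $\kappa>0$ so that $\kappa|z|^j\le\eta_0/2$ on $U(1)$ for $1\le j<N$. The *reference model* is defined as follows:

1. The cost $g(1,\cdot)$ equals $z^L+|y|^2$ on $X$ and is positive on $U(1)\setminus\{u_1\}$.
2. $p_{1j}=1/N+\kappa z^j$ for $j<N$, and the remaining probability goes to state $N$.
3. For $2\le i\le n$, we set $g(i,u)=|u-u_i|^2$ and $p_{iN}=1$.

Thus $f_1$ contains the standard unfolding of $z^L$, with $\theta$ as the unfolding parameter. The stability of this unfolding is classical [10]. We prove the form that we need.

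**Lemma 2.1** (Persistence Lemma)**.** For every model close enough to the reference model, there are a point $\theta^*$ with $\|r(\theta^*)\|\le1/2$, controls $u_i^*$, a constant $a>0$, and a smooth curve $\gamma$ in $U(1)$ with $\gamma(0)=u_1^*$, such that:

(a) $\Delta_1(u;\theta^*)\ge a|u-u_1^*|^L$, and $\Delta_i(u;\theta^*)\ge a|u-u_i^*|^2$ for $i\ge2$.

(b) $\Delta_1(\gamma(s);\theta^*)\le2s^L$ for small $|s|$.

(c) The derivatives $\omega_j=\frac{d}{ds}p_{1j}(\gamma(s))|_{s=0}$ satisfy $\omega_1\ge3\kappa/4$ and $|\omega_j|\le\kappa/4$ for $1<j<N$.

*Proof.* Consider small $\theta$ with $\theta_j=0$ for $j>L-2$. In the reference model, up to a term independent of the control,

$$f_1=z^L+|y|^2+\alpha\kappa\sum_{j=1}^{L-2}\theta_jz^j\quad\text{on }X .$$

For a nearby model, the Hessian of $f_1$ in $y$ is at least $I$ on $X$. By the implicit function theorem, the minimizer $Y(z,\theta)$ in $y$ is $C^L$-close to zero. Hence $\varphi(z,\theta)=f_1(z,Y(z,\theta),\theta)$ is $C^L$-close to its reference value, and the map

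$$(z,\theta_1,\dots,\theta_{L-2})\mapsto(\partial_z\varphi,\dots,\partial_z^{L-1}\varphi)$$

is $C^1$-close to its reference value.

The reference map vanishes at the origin. Its derivative there is invertible, since it sends $(z,\theta)$ to $(\alpha\kappa\,1!\,\theta_1,\dots,\alpha\kappa(L-2)!\,\theta_{L-2},L!\,z)$. So the perturbed map has a zero $(z^*,\theta^*)$, which tends to the origin as the model tends to the reference model. Then $r(\theta^*)$ also tends to zero.

We may assume that $L!/2\le\partial_z^L\varphi\le2\,L!$. Taylor's theorem gives

$$\tfrac12(z-z^*)^L\le\varphi(z,\theta^*)-\varphi(z^*,\theta^*)\le2(z-z^*)^L .$$

Also $f_1-\varphi\ge\frac12|y-Y|^2$ on $X$, and off $X$ the function $f_1$ exceeds its minimum by a fixed amount. This proves (a) for $i=1$. It also proves (b), for $\gamma(s)=(z^*+s,Y(z^*+s,\theta^*))$. Part (c) holds because $\omega\to(\kappa,0,\dots,0)$.

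For $i\ge2$, the function $f_i(\cdot,\theta^*)$ is $C^2$-close to $|u-u_i|^2$. It therefore has a unique minimizer on $U(i)$, with quadratic growth. □

Call an $N\times N$ stochastic matrix $P$ *admissible* if $|P_{1j}-1/N|\le\eta_0$ and $P_{ij}\le\eta_0$ for all $i\ge2$ and $j<N$. In the SSP problem we include the absorbing row.

Let $\mathcal O$ be a neighborhood of the reference model in which Lemma 2.1 holds and every policy has an admissible matrix. In the SSP problem, each step then terminates with probability at least $1/(2N)$. So in both problems $T$ is a contraction, with some modulus $\bar\alpha<1$.

Fix a model in $\mathcal O$ and add the state costs $c=r(\theta^*)$, so that $J^*=\theta^*$. The next lemma shows that value iterations cannot turn the error away from the degenerate direction. Put

$$\mathcal K=\Big\{x:\ \hat x_1>0,\ \sum_{1<j<N}|\hat x_j|\le\hat x_1/2\Big\},\qquad\beta=\frac{\alpha}{4N}.$$

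**Lemma 2.2** (Cone Lemma)**.** Let $x\in\mathcal K$. Let $x'=\alpha Px$ with $P$ admissible, or let $x'=T(J^*+x)-J^*$. Then $x'\in\mathcal K$ and $\hat x_1'\ge\beta\hat x_1$.

*Proof.* In the first case, $\hat x'_i=\alpha\sum_{j<N}(P_{ij}-P_{Nj})\hat x_j$. We have $\sum_j\hat x_j\ge\hat x_1/2$ and $\sum_j|\hat x_j|\le3\hat x_1/2$. Therefore

$$\hat x_1'\ge\alpha\Big(\frac1{2N}-3\eta_0\Big)\hat x_1\ge\beta\hat x_1,\qquad\sum_{1<i<N}|\hat x_i'|\le\frac32\alpha N\eta_0\hat x_1=\frac\beta2\hat x_1 .$$

In the second case, $\alpha P_\mu x\le x'\le\alpha P_{\mu^*}x$, where $\mu$ is greedy at $J^*+x$ and $\mu^*$ is optimal. Taking convex combinations row by row gives $x'=\alpha Px$ with $P$ admissible. □

### 2.2 Convergence Bounds

**Lemma 2.3.** There are $b,C>0$ with the following property. If $x\in\mathcal K$ is small and $\mu$ is greedy at $J^*+x$, then $\Delta=\Delta(\mu;J^*)$ lies in $\mathcal K$, and

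$$b\,\hat x_1^q\le\|\Delta\|\le C\hat x_1^q,\qquad\|\Delta\|\le2\hat\Delta_1 .$$

*Proof.* On $\mathcal K$ we have $\|\hat x\|=\hat x_1$. Lemma 1.3(b) with $u=u_i^*$, together with Lemma 2.1(a), gives $\Delta_1\le C\hat x_1^q$ and $\Delta_i\le C\hat x_1^2$ for $i\ge2$.

By Lemma 2.1(c), $\sum_j\omega_j\hat x_j\ge\kappa\hat x_1/2$. Let $v=\mu(1)$, and compare $v$ with $\gamma(-s)$ for small $s>0$. This gives

$$\Delta_1+\alpha\sum_{j<N}\big(p_{1j}(v)-p_{1j}(u_1^*)\big)\hat x_j\le2s^L-\frac{\alpha\kappa}{4}s\hat x_1 .$$

Choose $s$ so that $s^{L-1}=\alpha\kappa\hat x_1/16$. The right side is then $-\alpha\kappa s\hat x_1/8$, and the left side is at least $-\Gamma|v-u_1^*|\hat x_1$. Hence $|v-u_1^*|\ge\alpha\kappa s/(8\Gamma)$, and Lemma 2.1(a) gives $\Delta_1\ge b\,\hat x_1^q$.

Since $q<2$, the other components of $\Delta$ are $o(\Delta_1)$. The remaining claims follow. □

**Theorem 2.4** (Stable Lower Bound)**.** Let $N\ge3$, and let $U(1)$ be infinite. There is a nonempty $C^{L+1}$-open set of models, each of which has the following properties.

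(a) At some point, $r$ is not semismooth of any order greater than $q$.

(b) After suitable state costs with $\|c\|\le1/2$ are added, there is a set of starting points with nonempty interior that includes costs of policies. For each $J_0$ in this set there are $b,C>0$ such that, for every schedule and every choice of greedy policies, $J_k\to J^*$ and

$$b\big(\beta^{m_k-1}e_k\big)^q\le e_{k+1}\le C\|\tilde J_k-J^*\|^q\qquad(k\ge0).$$

*Proof.* Take the interior of $\mathcal O$. For (a), apply Lemma 2.3 to $x=(s,0,\dots,0)$ with $s\downarrow0$.

For (b), start at $J_0=J^*+x$ with $x\in\mathcal K$ small. Suppose that $x^k=J_k-J^*$ is a small element of $\mathcal K$. By Lemma 2.2, so is $\tilde J_k-J^*$, and the first coordinate of its reduced vector is at least $\beta^{m_k-1}\hat x^k_1$.

Let $\Delta=\Delta(\mu^{k+1};J^*)$. By Lemmas 2.2 and 2.3, every term of the series in Lemma 1.3(c) lies in $\mathcal K$. Hence $x^{k+1}\in\mathcal K$, and

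$$\hat x_1^{k+1}\ge\hat\Delta_1\ge\frac{\|\Delta\|}2\ge\frac{e_{k+1}}{2H},\qquad b\big(\beta^{m_k-1}\hat x_1^k\big)^q\le e_{k+1}\le C\|\tilde J_k-J^*\|^q .$$

The upper bound keeps the iterates small and gives convergence. The first inequality shows that $\hat x^k_1/e_k$ is bounded below for $k\ge1$, and for $k=0$ this ratio is a positive constant. This gives the lower bound. Finally, $J_1$ is the cost of a policy and is itself a valid starting point. □

**Corollary 2.5** (Number of Policy Evaluations)**.** Fix a model, state costs and $J_0$ as in Theorem 2.4(b). There is $C$ such that any run with $K$ policy evaluations and $M$ extra value iterations that ends within $\varepsilon\in(0,1)$ of $J^*$ satisfies

$$K\ge\log_q\frac{\log(1/\varepsilon)}{M+1}-C .$$

Value iterations after the last evaluation are allowed, and count toward $M$. Under the threshold rule with any $\rho$, we have $m_k=1$ for all large $k$, and the order of convergence is exactly $q$.

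*Proof.* Put $a_k=\log(1/e_k)$. Theorem 2.4 gives $a_{k+1}\le qa_k+Cm_k$, so

$$a_K\le q^K\Big(a_0+C\sum_{k<K}q^{-k-1}m_k\Big)\le C'q^K(M+1).$$

By Lemma 2.2, final value iterations add only $O(M+1)$ to this bound.

Under the threshold rule, $\epsilon_{k+1}\ge(1-\bar\alpha)\|\tilde J_k-J^*\|>0$, whereas $\|r(J_{k+1})\|\le2e_{k+1}\le2C\|\tilde J_k-J^*\|^q$. So the test is passed with $m_{k+1}=1$ once $k$ is large. □

Since $1/\log q\ge L-1\ge N-1$, the threshold rule needs at least $(N-1)\log\log(1/\varepsilon)-O(1)$ evaluations on these models. The same calculation applies to every bounded schedule. In particular, requiring a minimum number of value iterations per step does not help.

## 3 Matching Rates of Convergence

A pointwise semismoothness estimate does not by itself give a uniform count, because its constant blows up near a tie between two controls (Remark 3.8). We instead show that, generically, only boundedly many controls can be nearly tied. Throughout this section $L\ge2$ is even and $q=L/(L-1)$.

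### 3.1 Semialgebraic Sets and Flat Sets

**Proposition 3.1** (Properties of Semialgebraic Sets)**.**

(a) A set defined by a first-order formula over the reals is semialgebraic. It is a finite union of smooth manifolds, and its dimension equals its Hausdorff dimension.

(b) Semialgebraic maps do not increase dimension, and those with finite fibers preserve it.

(c) If $E$ is nonempty and semialgebraic, then $\dim(\overline E\setminus E)<\dim E$.

(d) Fix $k$ and a semialgebraic family of functions of one variable. The domain of each member splits into a uniformly bounded number of points and open intervals, such that on each interval the function is $C^k$ and its derivatives up to order $k$ have constant sign.

For proofs, see [2, 7].

Fix a compact semialgebraic set $U\subset\mathbb R^\nu$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^\nu$ of degree at most $L+1$ with zero constant term, and put $D=\dim\mathcal P$. Let $j_uf\in\mathcal P$ be the Taylor polynomial of $f$ at $u$ of degree $L+1$, with its value at the origin subtracted. Thus $j_u(f+h)=j_uf+h$ for $h\in\mathcal P$.

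**Definition 3.2** (Flat Set)**.** A finite set $V\subset U$ is *$\eta$-flat* for $f$ if

$$f(v)-\min_Uf\le\eta|v-v'|^L\qquad\text{for all distinct }v,v'\in V .$$

We first treat polynomials, one coordinate at a time. Fix a polynomial $G$ and a coordinate function $\ell$. For $Q\in\mathcal P$ and $s\in\ell(U)$, put

$$W_Q(s)=\min\{G(v)+Q(v):v\in U,\ \ell(v)=s\}.$$

Call $s\in\ell(U)$ *regular* if $W_Q$ is defined and $C^{L+1}$ on a neighborhood of $s$, and $W_Q^{(L+1)}$ is positive, negative or zero throughout that neighborhood. Let $A_Q$ be the set of the other points of $\ell(U)$. It is finite, of uniformly bounded size, and semialgebraic in $Q$. The regular points form open intervals with endpoints in $A_Q$, and $W_Q^{(L)}$ is monotone on each.

Let $\mathcal R=\operatorname{span}(\ell,\dots,\ell^L)\subset\mathcal P$. Adding an element of $\mathcal R$ to $Q$ adds a polynomial of degree at most $L$ to $W_Q$, and so does not change $A_Q$.

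**Lemma 3.3** (Valley Lemma)**.** There is a semialgebraic set $E\subset\mathcal P$ with $\dim E\le D-L$ and the following property. Let $Q_k\to Q$, let $\eta_k\to0$ be positive, and let $\zeta_k\le\min W_{Q_k}$. Suppose that $W_{Q_k}-\zeta_k\le\eta_kt_k^L$ on a closed interval of regular points of length $t_k>0$. Then $Q\in E$.

*Proof.* Let $\mathcal E$ be the set of pairs $(Q,\tau)$ with $\tau\ne0$ such that, for some $a\in A_Q$, the values

$$W_Q(a+\tau),\ W_Q(a+2\tau),\ \dots,\ W_Q(a+(L+1)\tau)$$

are defined and equal. Fix $\tau$ and the class of $Q$ modulo $\mathcal R$. There are finitely many choices of $a$, and by polynomial interpolation each determines at most one $Q$. Hence $\dim\mathcal E\le D-L+1$. By Proposition 3.1(c), the set

$$E=\{Q:(Q,0)\in\overline{\mathcal E}\}$$

has dimension at most $D-L$.

Now take a sequence as in the statement, and drop the index $k$. We have $w=W_Q-\zeta\ge0$, and $w\le\eta t^L$ on an interval $[s_0,s_0+t]$. Let $(a,a')$ be the maximal interval of regular points containing it. We may assume that $w^{(L)}$ is nondecreasing there. Otherwise we reflect the argument, using $a'$ and a negative $\tau$. Constants below do not depend on $k$.

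We first extend the valley to the endpoint $a$. The $L$-th divided difference of $w$ at $L+1$ equally spaced nodes of $[s_0+t/2,s_0+t]$ is $O(\eta)$. By the mean value theorem and monotonicity,

$$w^{(L)}\le C\eta\quad\text{on }(a,s_0+t/2].$$

Let $\Pi$ be the polynomial of degree less than $L$ that interpolates $w$ at $L$ equally spaced nodes $s_1,\dots,s_L$ spanning $[s_0,s_0+t/2]$. Put $R=s_0+t/2-a$. For $a<s<s_0$, there is $s'\in(a,s_0+t/2]$ with

$$w(s)=\Pi(s)+\frac{w^{(L)}(s')}{L!}\prod_{j=1}^L(s-s_j).$$

Because $L$ is even, the product is positive, and it is at most $R^L$. Also $|\Pi(s)|\le C\eta t^L(R/t)^{L-1}$ and $t\le2R$. Therefore

$$0\le w\le C\eta R^L\quad\text{on }(a,a+R].$$

Now put $\tau=\eta^{1/(2L)}R/(L+1)$. Since $R$ is bounded, $\tau\to0$. At the nodes $a+\tau,\dots,a+(L+1)\tau$ we have $0\le w\le C\eta^{1/2}\tau^L$. So the polynomial of degree at most $L$ that interpolates $w$ at these nodes has coefficients $O(\eta^{1/2})$. Subtract its nonconstant part, composed with $\ell$, from $Q_k$. This gives points $(Q_k',\tau_k)\in\mathcal E$ that converge to $(Q,0)$. □

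The next proposition passes to smooth functions. Counting exceptional Taylor polynomials is Thom's transversality method [10]. The extraction of geometrically spaced points by Ramsey's theorem is also a known device; see [6].

**Proposition 3.4** (Flat Sets Are Small)**.** There is a set $\mathcal B\subset U\times\mathcal P$, a countable union of semialgebraic sets of dimension at most $D-L$, with the following property. Let smooth functions $f_k$ converge to $f$ in $C^{L+2}$ on compact sets. Suppose that $f_k$ has an $\eta_k$-flat set $V_k$, where $\eta_k\to0$ and $\#V_k\to\infty$. Then $(u,j_uf)\in\mathcal B$ for some $u\in U$.

*Proof.* For an integer $C\ge1$ and a coordinate $\ell$, let $E_{C,\ell}$ be the set given by Lemma 3.3 for $G(v)=C|v|^{L+2}$. Put

$$S_u(v)=C\big(|v-u|^{L+2}-|v|^{L+2}-|u|^{L+2}\big),$$

which belongs to $\mathcal P$ because $L$ is even. Let $\mathcal B$ consist of all pairs $(u,Q-S_u)$, over all $C$ and $\ell$, such that $Q\in E_{C,\ell}$ and $u$ is the unique minimizer of $G+Q$ on $U$. For fixed $C$ and $\ell$ the pair is a semialgebraic function of $Q$, so the dimension bound holds.

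We now thin out the sets $V_k$, keeping $\#V_k\to\infty$ and passing to subsequences as needed. By the pigeonhole principle, we may assume that $\operatorname{diam}V_k\to0$. Color each pair of points by a coordinate in which they differ most. By Ramsey's theorem, we may assume that a single coordinate $\ell$ satisfies

$$|v-v'|\le\sqrt\nu\,|\ell(v)-\ell(v')|\qquad(v,v'\in V_k).$$

Order $V_k$ by $\ell$. Color each triple according to whether its second difference in $\ell$ is at least its first, and apply Ramsey's theorem again. If the answer is always yes, let $u_k$ be the first point of $V_k$. If it is always no, let $u_k$ be the last point. In both cases,

$$|v-u_k|\le2\sqrt\nu\,|\ell(v)-\ell(v')|\qquad\text{for distinct }v,v'\in V_k\setminus\{u_k\}.\tag{1}$$

We may assume that $u_k\to u$. By flatness, $u$ minimizes $f$ on $U$.

Let $F_k$ be the Taylor polynomial of $f_k$ at $u_k$ of degree $L+1$, plus $C|v-u_k|^{L+2}$. For a large integer $C$, independent of $k$,

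$$f_k(v)+|v-u_k|^{L+2}\le F_k(v)\le f_k(v)+2C|v-u_k|^{L+2}\qquad(v\in U).\tag{2}$$

Up to an additive constant, $F_k=G+Q_k$ with $Q_k=j_{u_k}f_k+S_{u_k}$. These polynomials converge to $Q=j_uf+S_u$. Passing to the limit in (2) shows that $u$ is the unique minimizer of $G+Q$ on $U$.

By Proposition 3.1(d), for large $k$ there are distinct $v,v'\in V_k\setminus\{u_k\}$ such that $\ell(v)$ and $\ell(v')$ lie in one interval of regular points on which $W_{Q_k}$ is monotone. Put $t_k=|\ell(v)-\ell(v')|$, so that $t_k\to0$. By flatness, (1) and (2), both $F_k(v)$ and $F_k(v')$ are at most

$$\min_Uf_k+O\big(\eta_kt_k^L+t_k^{L+2}\big).$$

On the other hand, $F_k\ge\min_Uf_k$ on all of $U$. By monotonicity, Lemma 3.3 applies to the interval between $\ell(v)$ and $\ell(v')$. Thus $Q\in E_{C,\ell}$ and $(u,j_uf)\in\mathcal B$. □

### 3.2 Application to the Bellman Operator

Steps that fail to have order $q$ produce a flat set. The next lemma replaces the action elimination argument used for finite control sets [17, 18].

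**Lemma 3.5** (Elimination Lemma)**.** Suppose that every $\eta$-flat set of $f_i(\cdot,\theta)$ has fewer than $B$ points. Choose $A$ so that $(4\Gamma A^{-1/q})^L\le\eta$. Then there are no controls $v_1,\dots,v_B\in U(i)$, greedy at points $\theta+\xi_1,\dots,\theta+\xi_B$ respectively, whose gaps $\delta_k=\Delta_i(v_k;\theta)$ satisfy

$$\delta_k>A\|\xi_k\|^q\quad(k\le B),\qquad\delta_{k+1}\le\delta_k/2\quad(k<B).$$

*Proof.* Such controls would be distinct. For $k<k'$, Lemma 1.3(b) gives

$$\delta_k/2\le\delta_k-\delta_{k'}\le2\Gamma|v_k-v_{k'}|\,(\delta_k/A)^{1/q}.$$

Since $1-1/q=1/L$, it follows that $\delta_{k'}\le\delta_k\le\eta|v_k-v_{k'}|^L$. So the $B$ controls would form an $\eta$-flat set. □

A *smooth family* consists of models indexed by $\lambda$ in a compact set $\Lambda\subset\mathbb R^d$. The models are all discounted or all SSP, have the same control sets, and satisfy the standing assumptions. The data $g,p,\alpha$ are $C^\infty$ jointly in $(u,\lambda)\in\mathbb R^\nu\times\mathbb R^d$. We can choose $H$ and $\Gamma$ independently of $\lambda$ and of the costs.

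**Theorem 3.6** (Uniform Convergence Rate)**.** Consider a smooth $d$-parameter family, and put $L=2\lfloor d/2\rfloor+2$. Add to each $g(i,\cdot)$ a polynomial of degree at most $L+1$ that does not depend on $\lambda$. For Lebesgue almost every choice of these $n$ polynomials, there is a constant $C$ such that the following hold for every $\lambda\in\Lambda$, starting point, schedule and choice of greedy policies.

(a) For all but at most $C$ indices $k$, we have $e_{k+1}\le C\|\tilde J_k-J^*\|^q$.

(b) Let $M\ge0$ and $\varepsilon\in(0,1)$. If $m_1\ge M+1$, then $e_K\le\varepsilon$ whenever

$$K\ge\max\Big\{0,\ \log_q\frac{\log(1/\varepsilon)}{M+1}\Big\}+C .$$

The case $M=0$ covers every schedule, including policy iteration and the threshold rule.

*Proof.* Write the polynomials as $h_i+c_i$, with $h\in\mathcal P^n$ and $c\in\mathbb R^n$. Let $T_{h,\lambda}$ be the Bellman operator for the costs $g+h$, and let $\mathcal B_i$ be the set of Proposition 3.4 for $U(i)$. Call $(h,\lambda,\theta)$ *bad* if

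$$\big(u,\ j_uf_i(\cdot,\theta)+h_i\big)\in\mathcal B_i\quad\text{for some }i\text{ and }u,$$

where $f_i$ is formed from the unperturbed data at $\lambda$.

For a bad triple, $h_i$ is a smooth function of $\lambda$, $\theta$ and a point of $\mathcal B_i$. So the bad set has Hausdorff dimension at most

$$(D-L)+(n-1)D+d+n=nD+n+d-L .\tag{3}$$

The map $(h,\lambda,\theta)\mapsto(h,\theta-T_{h,\lambda}\theta)$ is locally Lipschitz. Since $d<L$, the image of the bad set is a null subset of $\mathcal P^n\times\mathbb R^n$. Fix $(h,c)$ outside this image, and let $J^*(\lambda)$ be the optimal cost of the perturbed model. Then $c=J^*(\lambda)-T_{h,\lambda}J^*(\lambda)$, so $(h,\lambda,J^*(\lambda))$ is not bad for any $\lambda\in\Lambda$.

From now on $f_i$ refers to the perturbed model. We claim that there are $\eta>0$ and $B$ such that, for all $\lambda$ and $i$, every $\eta$-flat set of $f_i(\cdot,J^*(\lambda))$ has fewer than $B$ points. If not, there are a state $i$ and a convergent sequence $\lambda_k$ with $(1/k)$-flat sets of size at least $k$. The map $\lambda\mapsto J^*(\lambda)$ is bounded and has a closed graph, so it is continuous. Proposition 3.4 then shows that the limiting triple is bad, a contradiction.

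We prove (a). Take $A$ from Lemma 3.5, and put $\delta_k=\|\Delta(\mu^{k+1};J^*)\|$. Call $k$ *exceptional* if $\delta_k>A\|\tilde J_k-J^*\|^q$. At every other index, Lemma 1.3(c) gives $e_{k+1}\le HA\|\tilde J_k-J^*\|^q$.

By Lemmas 1.3(c) and 1.4,

$$\delta_{k+j}\le e_{k+j+1}\le H(1-1/H)^je_{k+1}\le H^2(1-1/H)^j\delta_k .$$

So $\delta_{k+j}\le\delta_k/2$ for $j\ge j_0=\lceil H\log(2H^2)\rceil$. Suppose that there were $nj_0B$ exceptional indices. Then $B$ of them would be congruent modulo $j_0$ and would attain their largest gap at the same state. This contradicts Lemma 3.5, and proves (a).

We prove (b). By (a) and Lemma 1.4, there is $C_1\ge1$ such that $e_{k+1}\le C_1e_k^q$ at every nonexceptional $k\ge1$. Put

$$a_k=-\log\big(C_1^{1/(q-1)}e_k\big).$$

For $k\ge1$ this sequence is nondecreasing, and $a_{k+1}\ge qa_k$ at nonexceptional indices.

Since $J_1$ is the cost of a policy, $e_1$ is uniformly bounded. Lemma 1.4 therefore gives an index $k_1$, depending only on the perturbed family, with $a_{k_1}\ge(M+1)/H$. For $K\ge k_1$ we obtain

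$$\log(1/e_K)\ge a_K\ge q^{K-k_1-nj_0B}\,\frac{M+1}{H},$$

which proves (b). □

For $d\le1$, the theorem gives quadratic convergence for every member of the family. For example, the parameter can be the discount factor.

For a single model, take the state costs $(\lambda_1,\dots,\lambda_{N-1},0)$ in a box as parameters. In the discounted problem, this covers bounded state costs in general, because adding one constant to all costs only translates the values. Then $d=N-1$ and $L=2\lceil N/2\rceil$, and the theorem gives the count stated at the start of the paper. For a model from Theorem 2.4, every small polynomial perturbation remains in the open set. So Corollary 2.5 shows that for every $d\ge2$ the exponent in (a) is optimal, and the count in (b) is optimal up to an additive constant.

We can also replace the conjecture of [14] by a sharp generic statement.

**Corollary 3.7** (Generic Order of Semismoothness)**.** Fix a model and put $L=2\lceil N/2\rceil$. For almost every $h\in\mathcal P^n$, the residual for the costs $g+h$ is semismooth of order $q$ at every point. In particular, it is strongly semismooth if $N\le2$. For $N\ge3$, the order $q$ cannot be increased.

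*Proof.* Gaps depend only on $\hat\theta$, so we may take $\theta_N=0$. As in (3), the bad pairs $(h,\theta)$ then have dimension at most $nD+N-1-L<nD$. So for almost every $h$, no $\theta$ is bad.

Fix such an $h$ and any $\theta$. Proposition 3.4, applied to constant sequences, gives the hypothesis of Lemma 3.5 at every state. Suppose that the order $q$ fails at $\theta$. Then there are a state $i$, points $\xi_k\to0$, and controls $v_k$ greedy at $\theta+\xi_k$ with $\Delta_i(v_k;\theta)>A\|\xi_k\|^q$. These gaps tend to zero by Lemma 1.3(b), so along a subsequence each is at most half the one before. This contradicts Lemma 3.5. Sharpness follows from Theorem 2.4(a). □

### 3.3 Necessity of the Assumptions

The problems below are discounted and have two states. State 2 is absorbing and has zero cost. We put $t=\alpha(\theta_1-\theta_2)$. Note that Section 1.3 uses compactness of the control sets, but not semialgebraicity.

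> **Remark 3.8.** The exceptional indices in Theorem 3.6(a) cannot be removed. Let $U(1)=\{0,1\}$, $p_{12}(u)=u$ and $g(1,u)=\lambda u$, with $\lambda\in[-1,1]$. For $\lambda>0$ we have $J^*=0$, and one step of policy iteration sends $(2\lambda/\alpha,0)$ to $(\lambda,0)$. The ratio of the errors does not tend to zero with $\lambda$. A small perturbation of the costs only moves the tie.

**Example 3.9** (Genericity Is Needed)**.** Let $U(1)=[0,1/2]$, $p_{12}(u)=u$ and $g(1,u)=e^{-1/u}$, with $g(1,0)=0$. This cost is strictly convex on $U(1)$. At $t=j^2e^{-j}$, with $j\ge2$, the greedy control is $1/j$, and its gap at $\theta=0$ is $e^{-j}=t/j^2$. So $r$ is not semismooth of any order above one at $J^*=0$.

The calculation is unchanged for $U(1)=\{0\}\cup\{1/j:j\ge2\}$. Each control is then greedy on an open set, so no policy is spurious. This refutes Conjecture 3.23 under all the assumptions made in [14].

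**Example 3.10** (Compactness Is Not Enough)**.** Let $\chi$ be the Cantor function. Take

$$U(1)=\Big\{(z,y):0\le z\le1,\ y=\int_0^z\big(20\chi(s)-10\big)\,ds\Big\},\qquad g(1,\cdot)=y-z^2,\qquad p_{11}=\frac{1+z}{3}.$$

For every $C^2$-small perturbation of these data, there is a point at which $r$ is not semismooth of any order above one.

*Proof.* Along $U(1)$, the greedy control minimizes $F_t(z)=G(z)+t\pi(z)$, where $G$ is the cost and $\pi$ is $p_{11}$. Both are $C^1$, and $\pi'>0$. For $|t|<1$ we have $F_t'(0)<0<F_t'(1)$, and $F_t''<0$ off the Cantor set. So every minimizer is a critical point in the Cantor set, and it determines $t$.

If the minimizer were unique on an interval of values of $t$, it would be a continuous injection of that interval into the Cantor set. This is impossible. Hence a dense set of values $t_0$ have two minimizers $z^-<z^+$. Put $\sigma(t_0)=\pi(z^+)-\pi(z^-)>0$.

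For $\delta>0$, any minimizer $v$ of $F_{t_0+\delta}$ satisfies $\pi(v)\le\pi(z^-)$. Its gap at $t_0-\delta$ is therefore at least

$$F_{t_0-\delta}(v)-F_{t_0-\delta}(z^+)\ge\delta\,\sigma(t_0).$$

For each $k$, the points $t_0-\delta$ with $0<\delta<\min\{1/k,\sigma(t_0)^k\}$ cover an open dense subset of $(-1,1)$. By Baire's theorem, some $t$ lies in all of these sets. At this $t$, displacements $2\delta_k\to0$ produce gaps of at least $\delta_k^{1+1/k}$. □
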